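# Exact Cutting Planes for Gas Networks with Long Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the convex hull of the piecewise linear model of a stationary gas network. Martin and Möller calculate its vertices for the segments meeting in one node, with an effort exponential in the number of segments. We show that the pipes can be removed from the exponent if the pressure loss is interpolated on rectangular grids, with arbitrary spacings and diagonals. Exact optimisation and separation then take polynomial time for every connected network with a fixed number of independent cycles, active segments (such as compressors and valves) and nodes with variable supply. A pipeline with $N$ grid points gives $O(N^4)$ vertices, and the exponent 4 is optimal under the three sign conditions that we use. The shape of the grids is essential. We construct pipelines of $n$ pipes, with exact physical values and one slightly displaced grid point per pipe, for which every linear extended formulation has size $n^{\Omega(\log n)}$. Under the Exponential Time Hypothesis they admit no polynomial separation algorithm.

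**Keywords:** Mixed Integer Programming, Cutting Planes, Gas Optimisation, Piecewise Linear Functions, Extended Formulations

## 1 Introduction

The pressure at the end of a gas pipe is a nonlinear function of the inlet pressure and the flow. In a mixed integer model this function is interpolated on a triangulation, separately for every pipe. The convex hull of one such interpolation is well understood [4, 5]. The difficulty lies in the coupling, since neighbouring segments share a pressure and their flows obey Kirchhoff's law.

Martin and Möller [1] obtain cutting planes from this coupling. They list the vertices of the polyhedron belonging to the segments at one node, and they separate over the list by linear programming. The approach is developed further in [2]. The conclusions of [1] propose to extend it to more complex subsystems. But the enumeration runs through all combinations of one triangle per segment, and its bound $c\,l^{in+out}$ is exponential in the number of segments.

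In this paper we determine when this growth can be avoided.

* Suppose that the interpolations inherit three sign conditions from the physical law, as they do on every rectangular grid. Then the vertices for a whole connected network with $N$ grid points can be calculated with effort $N^{O(\kappa)}$. Here $\kappa$ counts independent cycles, active segments and nodes with variable supply, but not pipes (Theorem 3).
* Under these conditions the maximal number of vertices for a pipeline is $\Theta(N^4)$ (Theorem 4).
* If the third condition fails, then even a single pipeline with exact physical values and almost rectangular grids may have no extended formulation of polynomial size (Theorem 13 and Corollary 14).

We know of no earlier polynomial bound for an unbounded number of coupled bivariate interpolations. For fixed flows the problem is univariate and one can merge breakpoints, as Lyu, Hicks and Huchette [6] do for functions of a common variable. This easy case is our Lemma 5. For the exact nonlinear law, a passive network with one source and one sink can be replaced by a single pipe [7]. That reduction does not apply to the interpolated model, in which every pipe has its own grid and its own variables.

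Our lower bound borrows two ideas. Its recursion uses three copies of the previous stage, one of them reversed, like the constructions for parametric shortest paths in [8, 9, 10]. From [11] comes the method of projecting a face onto the correlation polytope.

## 2 The Polyhedron

The network is a connected directed graph $G=(V,E)$ with $E\neq\emptyset$ and without loops. Its arcs are called segments. Every segment $e$ has a finite set $N^e$ of grid points and a list of *admissible* subsets of $N^e$. A grid point $j$ carries values $(p_{in,j},p_{out,j},q_j)$ and a variable $\lambda_j\ge 0$. We require $\sum_{j\in N^e}\lambda_j=1$ and put

$$(p^e_{in},p^e_{out},q^e)=\sum_{j\in N^e}\lambda_j\,(p_{in,j},p_{out,j},q_j).$$

The *set condition* of [1], which generalises special ordered sets [3], demands that the support of $\lambda$ in $N^e$ lies in an admissible subset. At a node $v$ all incident segments must have the same pressure $p_v$, and the net outflow must lie in a given closed interval $I_v$. The node is *free* if $I_v$ contains more than one point.

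Let $S$ be the set of all $\lambda$ satisfying these conditions, and let

$$P=\operatorname{conv}S,\qquad N=\sum_{e\in E}|N^e|.$$

Since $S$ is a finite union of polytopes, $P$ is a polytope with vertices in $S$. The interpolated fuel consumption is linear in $\lambda$, so the mixed integer program is a linear program over $P$.

A segment is a *pipe* if the points $(p_{in,j},q_j)$ are the vertices of a triangulation of an axis-parallel rectangle, and the admissible sets are the triangles. Then $(p_{in},q)$ determines the $\lambda$-variables of the pipe, and $p_{out}=f(p_{in},q)$ for a continuous function $f$ that is affine on each triangle.

**Definition 1** *A pipe is regular if, at interior points of triangles,*

* *(R1) $\partial f/\partial p>0$,*
* *(R2) $\partial f/\partial q\le 0$,*
* *(R3) for fixed $p$, the derivative $\partial f/\partial p$ is nondecreasing in $q$.*

*Every segment that is not a regular pipe is called active.*

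Nothing is assumed about active segments. In particular they may be compressors or valves with several operating modes.

The physical law used in [1] is the Weymouth equation

$$p_{out}=W_c(p_{in},q)=\sqrt{p_{in}^2-c\,q|q|},\qquad c>0,\tag{1}$$

on a range where both pressures are positive.

**Lemma 2** *Consider a rectangular grid with pressures $p_1<p_2<\dots$, flows $q_1<q_2<\dots$ and outlet pressures $w_{ij}$. Split every cell by either diagonal. The pipe is regular if*

$$w_{i+1,j}>w_{ij},\qquad w_{i,j+1}\le w_{ij},\qquad w_{i+1,j+1}-w_{i,j+1}\ge w_{i+1,j}-w_{ij}.\tag{2}$$

*The values $w_{ij}=W_c(p_i,q_j)$ satisfy (2) strictly. Hence so do all sufficiently accurate rational roundings.*

**Proof.** Each triangle has a side parallel to each axis, so its partial derivatives are difference quotients of $w$. This gives (R1) and (R2). As $q$ grows at fixed $p$, we first meet the triangle containing the side of the cell at flow $q_j$, and then the triangle containing the side at flow $q_{j+1}$. This gives (R3).

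For (1) the first two inequalities are clearly strict. The third is strict because

$$w_{i+1,j}-w_{ij}=\frac{p_{i+1}^2-p_i^2}{w_{i+1,j}+w_{ij}}.\qquad\square$$

### Notation

We define

$$\kappa=1+(|E|-|V|+1)+\#\{\text{free nodes}\}+\#\{\text{active segments}\}.$$

A *pipeline* is a directed path of pipes with $I_v=\mathbb R$ at both ends and no other free node. For two pipes this is the polyhedron $P_\Delta$ of [1] together with flow conservation.

In algorithmic statements all data are rational, and $L$ is the encoding length of the input. We write $t_+=\max(t,0)$. A plane triangulation with $k$ vertices has fewer than $2k$ triangles and fewer than $3k$ edges.

## 3 The Problem

We want to calculate the vertices of $P$ without running through all combinations of triangles. The following two theorems are our main results.

**Theorem 3** *A list of $N^{O(\kappa)}$ points of $S$ containing all vertices of $P$ can be calculated in time $N^{O(\kappa)}L^{O(1)}$. Linear optimisation and exact separation over $P$ are possible within the same bound, and $P$ has a linear extended formulation of size $N^{O(\kappa)}$.*

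**Theorem 4** *For a pipeline of regular pipes, $P$ has $O(N^4)$ vertices. For every $k\ge1$ there is a pipeline with rectangular grids and values satisfying (2) such that $N=20k+12$ and $P$ has at least $k^4$ vertices.*

### 3.1 The vertices for a pipeline

We extend the function $f$ of a regular pipe to all inlet pressures by continuing it with slope 1 in $p$ below and above its rectangle. The extension is nonincreasing in $q$, and each $f(\cdot,q)$ is an increasing bijection of $\mathbb R$.

**Lemma 5** *Consider a rooted tree of regular pipes with prescribed flows and $N'$ grid points. The root pressure determines all $\lambda$-variables. Its feasible values form a compact interval, possibly empty. In polynomial time one can find $O(N')$ division points, including the ends of this interval, between which every pipe stays in one triangle and $\lambda$ is affine in the root pressure.*

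**Proof.** We may assume that every flow is in its range. Every pressure is then an increasing piecewise linear bijective function of the root pressure. In each pipe take the two pressure bounds and the inlet pressures at which the triangle changes. Pull these values back to the root and keep those that are feasible. $\square$

Now we let the flow vary. A *chain* has nodes $0,\dots,n$ and regular pipes $1,\dots,n$, where pipe $i$ joins $i-1$ and $i$. The flows depend on one parameter $z$. For given constants $d_i$, pipe $i$ has flow $z+d_i$ if it points forward and $-(z+d_i)$ if it points backward.

Let $Z$ be the compact interval of those $z$ for which all flows are in range. Let $Z_0\subseteq Z$ be the set of values at which some pipe has the flow of one of its grid points. Then $|Z_0|\le N$, and $Z_0$ contains the ends of $Z$.

Pipe $i$ defines a map

$$p_i=F_i(p_{i-1},z),$$

given by its extended function $f$ if it points forward, and by the inverse of $f(\cdot,q)$ otherwise. In both cases $F_i$ is increasing in the pressure and nonincreasing in $z$. A solution of these $n$ equations is a *trajectory*. It is *feasible* if all inlet pressures are in range.

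A *line* is an edge of one of the triangulations on which the flow is not constant. There are fewer than $3N$ lines. For a line $\sigma$, let $Z_\sigma$ be the open interval of interior points of $Z$ at which the flow lies strictly between the flows at the ends of $\sigma$. Lines with $Z_\sigma=\emptyset$ are ignored.

For $z\in Z_\sigma$ exactly one trajectory passes through $\sigma$. We denote it by

$$X^\sigma(z)=(X^\sigma_0(z),\dots,X^\sigma_n(z)).$$

Its components are continuous and piecewise linear. If $\sigma$ belongs to pipe $i$, then $X^\sigma_{i-1}$ and $X^\sigma_i$ are affine.

We classify the lines of pipe $i$ in two ways.

* A line is *rising* if the inlet pressure along it is nondecreasing in $z$, and *falling* if it is nonincreasing. A line of constant inlet pressure is both.
* A line is *concave* if the slope of $F_i(\cdot,z)$ just above it is smaller than the slope just below it, and *convex* if it is larger.

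Near a relative interior point of a concave line, $F_i$ is the minimum of two affine functions of $(p,z)$. For a convex line it is their maximum, and for any other line it is affine. Inverting $F_i(\cdot,z)$ exchanges minimum and maximum.

**Lemma 6** *Concave lines are rising and convex lines are falling.*

**Proof.** Consider an edge along which the inlet pressure strictly increases with $q$. It is an interior edge. Increasing $q$ at fixed $p$ takes us from the triangle above it to the triangle below it. By (R3), the slope of $f(\cdot,q)$ below the edge is at least the slope above it. For a strictly decreasing edge the opposite inequality holds.

This proves the claim for forward pipes. For a backward pipe the direction of $z$ is reversed and the slopes are replaced by their reciprocals, so both classifications are exchanged. $\square$

Since all maps $F_i(\cdot,z)$ are increasing, the sign of $X^\sigma_v(z)-X^\tau_v(z)$, an element of $\{-1,0,1\}$, does not depend on $v$. Let $C(\sigma,\tau)$ be the finite set of points of $Z_\sigma\cap Z_\tau$ at which this sign is not locally constant, and put

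$$\chi(\sigma,\tau)=|C(\sigma,\tau)|.$$

For lines of the same pipe, $\chi(\sigma,\tau)=0$.

**Lemma 7** *Let $\sigma$ be a line of pipe $i$, let $v$ be a node, and let $z^*\in Z_\sigma\setminus Z_0$. Suppose that $z^*\notin C(\sigma,\nu)$ for all concave lines $\nu$ of the pipes between pipe $i$ and node $v$. Then near $z^*$ the function $X_v^\sigma$ is convex if $v\ge i$ and concave if $v<i$. The statement also holds with "convex" and "concave" exchanged throughout.*

**Proof.** For $v\in\{i-1,i\}$ the function is affine. For $v>i$ we use induction and

$$X_v^\sigma(z)=F_v(X^\sigma_{v-1}(z),z).$$

Since $z^*\notin Z_0$, the trajectory $X^\sigma(z^*)$ lies on at most one line of pipe $v$. If it lies on no concave line, then $F_v$ is locally convex and increasing in its first argument, so the composition is convex. If it lies on a concave line $\nu$, then $z^*\notin C(\sigma,\nu)$ implies $X^\sigma=X^\nu$ near $z^*$, and $X_v^\nu$ is affine.

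For $v<i-1$ apply the same argument to the inverse maps. The exchanged statement is proved in the same way. $\square$

The next lemma is the central step. Lemma 7 bounds crossing numbers by other crossing numbers, and the sign conditions stop this recursion after two rounds.

**Lemma 8** *For any two lines, $\chi(\sigma,\tau)\le 200N^2$.*

**Proof.** Let $\sigma$ belong to pipe $i$ and $\tau$ to pipe $j>i$.

A convex or concave function on an open interval has at most two points at which its sign is not locally constant. Indeed, such points are zeros, and if the function has three zeros, then it vanishes between the outer two. If the function is locally convex except at $t$ points, or locally concave except at $t$ points, the bound becomes $2(t+1)+t=2+3t$.

Compare the two trajectories at node $j-1$, where $X^\tau$ is affine, and apply Lemma 7 to $\sigma$. Alternatively, compare them at node $i$, where $X^\sigma$ is affine, and apply the exchanged statement to $\tau$. This gives

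$$\chi(\sigma,\tau)\le 2+3\Big(N+\sum_{\nu\text{ concave}}\chi(\sigma,\nu)\Big),\tag{3}$$

$$\chi(\sigma,\tau)\le 2+3\Big(N+\sum_{\nu\text{ convex}}\chi(\nu,\tau)\Big).\tag{4}$$

In both sums $\nu$ runs through lines of the pipes $i+1,\dots,j-1$. We proceed in three steps.

*1) $\sigma$ is falling and $\tau$ is rising.* Let $a$ and $b$ be the inlet nodes of their pipes. Then $a\le i\le j-1\le b$. The function $X_a^\sigma$ is nonincreasing. By the monotonicity of the maps $F_v$, so is $X_b^\sigma$. The function $X_b^\tau$ is nondecreasing. Their difference is monotone, and hence $\chi(\sigma,\tau)\le2$.

*2) $\tau$ is rising and $\sigma$ is arbitrary.* Every $\nu$ in (4) is falling by Lemma 6. Step 1 gives

$$\chi(\sigma,\tau)\le2+3(N+3N\cdot2)\le22N.$$

*3) Both lines are arbitrary.* Every $\nu$ in (3) is rising by Lemma 6. Step 2 gives

$$\chi(\sigma,\tau)\le2+3(N+3N\cdot22N)\le200N^2.\qquad\square$$

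A *pattern* is a choice of one triangle in every pipe of a chain.

**Lemma 9** *For every chain one can calculate in polynomial time $O(N^5)$ patterns such that every feasible trajectory lies in one of them.*

**Proof.** By Lemma 8, the set $Z_1=Z_0\cup\bigcup_{\sigma,\tau}C(\sigma,\tau)$ has $O(N^4)$ elements. Let $I$ be a component of $Z\setminus Z_1$. Each $Z_\sigma$ contains $I$ or is disjoint from it. The order of the numbers $X_0^\sigma(z)$, including ties, is constant on $I$.

The position of $p_0$ in this order determines whether a trajectory is feasible and in which triangles it lies. Thus the same patterns occur for all $z\in I$. It suffices to apply Lemma 5 at each point of $Z_1$ and at the midpoint of each component.

To find $Z_1$, calculate the functions $X^\sigma_v$ node by node, starting from the pipe of $\sigma$, and compare them. By the two statements of Lemma 7, all their breakpoints lie in $Z_1$. Each piece is a composition of at most $n+1$ affine maps derived from the input, so its encoding length is polynomial. $\square$

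**Proof of Theorem 4.**

*1) The upper bound.* A pipeline is a chain. Let $\lambda$ be a vertex with parameter $z$. If $z\in Z_0$, then $\lambda$ belongs to a division point of Lemma 5. This accounts for $O(N^2)$ vertices.

Let $z\notin Z_0$. The trajectory lies on some line $\sigma$, because otherwise we could vary $p_0$ in both directions within the same triangles. Suppose that $z\notin C(\sigma,\tau)$ for all $\tau$. Then $X^\sigma(z')$ stays in the same triangles for all $z'$ near $z$, and $\lambda$ is again an inner point of a line segment in $S$. So the vertex is determined by a line $\sigma$ and a point of some $C(\sigma,\tau)$. Lemma 8 leaves $O(N^4)$ possibilities.

*2) The lower bound.* Put $n=4k+2$ and $\epsilon=1/(10n)$, and let $q\in[0,k+2]$. Let $h$ interpolate linearly the values $0,1,0,1,\dots$ at the integers. Let $\zeta:\mathbb R\to\mathbb R$ be the continuous function with slopes $\pm1$, breakpoints $y_j=j/(2k+1)$ for $j=1,\dots,2k$, and values $\zeta(y_j)=(-1)^j/(4k+2)$.

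The increasing function $\psi(y)=y+\epsilon\zeta(y)$ has $k$ concave and $k$ convex breakpoints. We write

$$\psi=\psi_{2k}\circ\dots\circ\psi_1,$$

where each factor has one breakpoint, the first $k$ factors are concave and the others are convex. To do so, treat the breakpoints of $\psi$ in this order. Give each factor the corresponding ratio of slopes, at the image of that breakpoint under the preceding factors. Far to the left, let $\psi_1$ agree with $\psi$ and let the other factors be the identity. Ratios of slopes multiply under composition, so the product is $\psi$. All slopes of the factors are within $3\epsilon$ of 1.

Let $\Gamma_1,\dots,\Gamma_n$ be the following maps of a variable $x$:

$$\underbrace{\mathrm{id},\dots,\mathrm{id}}_{k},\quad x+h(q),\quad\psi_1,\dots,\psi_{2k},\quad x-h(q),\quad\underbrace{\mathrm{id},\dots,\mathrm{id}}_{k}.$$

Their composition is $x\mapsto x+\epsilon\zeta(x+h(q))$. The *threshold* of a factor of $\psi$ is its breakpoint. To each of the two groups of identities we assign distinct thresholds $t_1,\dots,t_k$ with $|t_j|<\epsilon/(8k+4)$.

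For a large $K$ put $\beta_i(q)=p^*+K(2k+\frac12-i)q$, where the constant $p^*$ makes all pressures positive. Define pipe $i$ by

$$f_i(x+\beta_{i-1}(q),q)=\Gamma_i(x,q)+\beta_i(q).$$

If $\Gamma_i$ has threshold $t$, its grid is the single rectangle with diagonal $p=t+\beta_{i-1}(q)$, $0\le q\le k+2$. The other two pipes have $2\times(k+3)$ grids with a sufficiently wide pressure range. Thus $N=20k+12$.

Condition (R1) is clear. Condition (R2) follows from

$$\partial f_i/\partial q\le1+3\epsilon nK-K<0.$$

Condition (R3) holds because the concave factors have rising diagonals and the convex factors have falling diagonals. These conditions imply (2) for the grid values.

Fix $t,t'\in\{t_1,\dots,t_k\}$. A trajectory lies on diagonal $t$ of the first group and on diagonal $t'$ of the last group exactly if it starts at $x=t$ and

$$\zeta(t+h(q))=(t'-t)/\epsilon.$$

This equation has finitely many solutions. At least $2k-1$ of them lie inside each of the $k$ unit intervals of $[1,k+1]$. The resulting trajectories are feasible for large $K$, since their $x$-values do not depend on $K$, and for $1\le q\le k+1$ each rectangle contains all $x$ within $K/2$ of its threshold.

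We have found at least $k^4$ distinct points $\lambda\in S$. For each of them, the points of $S$ with support contained in that of $\lambda$ form a convex set, which is a face of $P$. They lie on the same two diagonals, so this face is finite. Hence it is the vertex $\lambda$. $\square$

### 3.2 The vertices for a network

Mark all free nodes, all ends of active segments and one arbitrary node. This gives $t\le2\kappa$ marked nodes. Repeatedly remove an unmarked node of degree one together with its pipe. We call the remaining graph the *core*. The removed pipes form trees, each hanging at one core node, and their flows are fixed by the balances.

A *junction* is a core node that is marked or has core degree at least three. The core splits into active segments and paths of regular pipes, possibly closed, with junctions at their ends and none inside. Each such path is a chain, because its inner nodes have fixed balances. We treat its two ends as distinct nodes of the chain.

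Suppose that there are $g$ of these segments and chains and $u$ unmarked junctions. With $\mu=|E|-|V|+1$ we have $g=t+u-1+\mu$ and $2g\ge3u$. Therefore $u\le2(t+\mu)$, and both $u$ and $g$ are $O(\kappa)$.

**Algorithm 10**

1. Calculate the patterns of every chain (Lemma 9) and the division points of every hanging tree (Lemma 5). Start with an empty list.
2. Choose one pattern for every chain. For every active segment $e$ choose a set $J_e$ of at most four grid points contained in an admissible set. For every such choice do the following.

   (a) Let $\xi\in\mathbb R^D$ consist of the junction pressures, the parameters $z$ of the chains, and the variables $\lambda_j$ with $j\in J_e$. Set the other variables of the active segments to zero. Starting from the first junction of each chain, use the chosen triangles to express all pressures, flows and $\lambda$-variables of the chain as affine functions of $\xi$.

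   (b) Collect the linear constraints on the core: nonnegativity, the equations $\sum\lambda_j=1$, and the pressure and balance conditions at the junctions. Let $\mathcal H$ consist of these constraints written as equations, together with the equations $p_v=\pi$ for all division points $\pi$ of a tree hanging at $v$.

   (c) For any $D$ equations of $\mathcal H$ with a unique solution, calculate $\lambda$ on the core and extend it to the hanging trees if possible. Add it to the list if it lies in $S$.

**Lemma 11** *Algorithm 10 lists $N^{O(\kappa)}$ points in time $N^{O(\kappa)}L^{O(1)}$, and every vertex of $P$ is among them.*

**Proof.** There are $N^{O(\kappa)}$ choices in step 2. Moreover $D=O(\kappa)$ and $|\mathcal H|=O(N)$, and all coefficients have polynomial encoding length. This gives the bounds.

Let $\lambda$ be a vertex. In an active segment the vectors $(p_{in,j},p_{out,j},q_j)$ with $\lambda_j>0$ are affinely independent. Otherwise we could move $\lambda$ in both directions along an affine dependence without leaving $S$. So the support has at most four elements and can be taken as $J_e$. For each chain choose a pattern containing its trajectory, and let $\xi$ be the parameter vector of $\lambda$.

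Suppose that the equations of $\mathcal H$ satisfied by $\xi$ do not determine $\xi$. Then they remain valid at $\xi+sy$ for some $y\ne0$ and all $s$. For small $|s|$ all constraints on the core remain satisfied. The root pressure of each hanging tree is either constant or stays between two consecutive division points.

We obtain points $\lambda(s)\in S$ depending affinely on $s$. They are distinct, because $\xi+sy$ can be recovered from $\lambda(s)$. This contradicts the choice of $\lambda$ as a vertex. Hence step 2(c) finds $\lambda$. $\square$

### 3.3 The construction of cuts and the separation algorithm

With the list available, cuts are constructed as in [1].

**Proof of Theorem 3.** Let $v_1,\dots,v_r$ be the list. If it is empty, then so is $P$. Otherwise $P=\operatorname{conv}\{v_1,\dots,v_r\}$, which gives the extended formulation and solves the optimisation problem. To separate a point $\bar\lambda$, solve

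$$\max\{a^T\bar\lambda-\alpha\;:\;a^Tv_i\le\alpha\text{ for all }i,\ \|a\|_\infty\le1\}.$$

The optimum is positive exactly if $\bar\lambda\notin P$. In that case an optimal solution is a violated valid inequality. $\square$

**Remark 12** None of the three counts in $\kappa$ can be omitted, unless NP-hard problems can be solved in polynomial time. Consider a Subset Sum instance with numbers $a_1,\dots,a_k$ and target $T$. Take regular pipes with $f(p,q)=p$ on the grids $\{1,2\}\times\{0,a_i/2,a_i\}$. The sum of the variables at the middle flows vanishes exactly if each flow is $0$ or $a_i$. Let these pipes deliver a total of $T$ to one node, either in parallel from one node with supply $T$, or from $k$ free nodes. Minimising this sum solves the instance, using only cycles or only free nodes. For active segments, take a path with fixed flow in which segment $i$ raises the pressure by $0$ or $a_i$, and the total increase is prescribed to be $T$.

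## 4 Complexity Results

One might expect that (R1) and (R2) suffice, or that a better formulation could replace vertex enumeration when (R3) fails. We show that neither is the case. Let

$$\mathrm{COR}(k)=\operatorname{conv}\{yy^T:y\in\{0,1\}^k\}$$

be the correlation polytope.

**Theorem 13** *Let $0<\eta\le1/5$ be rational, $d\ge2$ and $n\ge10d^26^d$. In time polynomial in $n$ and the encoding length of $\eta$, one can construct a pipeline of $n$ pipes with rational data and the following properties.*

* *(a) Each pipe has six grid points and four triangles and satisfies (R1) and (R2). Its grid values are exactly those of $W_c$ for a rational $c>0$ depending on the pipe.*
* *(b) Moving one grid point by at most $\eta$ turns each grid into a rectangular $3\times2$ grid with spacings at least $1/2$.*
* *(c) An explicitly given affine map takes an explicitly given face of $P$ onto $\mathrm{COR}(d^2)$.*

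After the move in (b), with the value of $W_c$ at the moved point, the same pipes give only $O(n^4)$ vertices by Lemma 2 and Theorem 4.

**Corollary 14** *For the largest admissible $d$, every linear extended formulation of these polytopes has $n^{\Omega(\log n)}$ inequalities. Under the Exponential Time Hypothesis, neither exact separation nor linear optimisation over them is possible in time $L^{o(\log L)}$.*

Before the proofs we need two lemmas. The first shows how simple increasing maps can read the digits of the flow. The second realises these maps by pipes.

Put

$$\delta=\frac{\eta}{20n},\qquad\rho=\frac1{1-\delta}.$$

Then $\delta<10^{-5}$, $\rho-1=\rho\delta$ and $\rho^n<2$. For an affine function $\ell:[0,1]\to[-1,1]$ define the two *gates*

$$g_\ell^{\pm}(x,q)=x+(\rho^{\pm1}-1)\,(x-\ell(q))_+.$$

For fixed $q$ they are inverse to each other. A *word* is a sequence of gates applied to $x$ with the same $q$. Every word has an inverse word of the same length.

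Direct calculation shows that the word $g_a^+,g_b^-$ acts by

$$x\mapsto\begin{cases}x&\text{if }x\le\min(a,b),\\ x+\delta(b-a)&\text{if }x\ge\max(a,b).\end{cases}\tag{5}$$

Let $Q\subseteq[0,1]$ and $0<R\le1$. We call a function $h:Q\to[-1,1]$ *$(m,R)$-computable on $Q$* if, for every $|\theta|\le R$, some word of length at most $m$ maps $x$ to $x+\theta h(q)$ for all $|x|\le R$ and $q\in Q$. This property persists if $m$ grows or if $R$ or $Q$ shrinks.

**Lemma 15**

* *(a) An affine function $h:[0,1]\to[-1,1]$ is $(2,\delta/4)$-computable.*
* *(b) Let $h_i$ be $(m_i,R)$-computable on $Q$ and $|c_i|\le1$ for $i=1,2$. If $|c_1h_1+c_2h_2|\le1$, then this combination is $(m_1+m_2,R/2)$-computable on $Q$.*
* *(c) Let $h$ be $(m,R)$-computable on $Q$, with values in closed intervals $J_0<\dots<J_{M-1}$ of $[-1,1]$ whose gaps are at least $\gamma\in(0,1]$. Define $s(q)$ by $h(q)\in J_{s(q)}$. Then $s/M$ is $(2m+2M,\delta\gamma R/16)$-computable on $Q$.*

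**Proof.** For (a) use (5) with $a=-1/2$ and $b=-1/2+\theta h/\delta$. For (b) concatenate the two words.

For (c) put $R'=\delta\gamma R/16$ and let $|x|,|\theta|\le R'$. First apply a word $w$ that adds $Rh(q)/2$. For $k=1,\dots,M-1$, let $a_k$ be $R/2$ times the midpoint of the gap between $J_{k-1}$ and $J_k$, and apply (5) with

$$a=a_k,\qquad b=a_k+\frac{\theta}{M\delta}.$$

We have $|Rh(q)/2-a_k|\ge\gamma R/4$ and $|b-a|\le\gamma R/16$. By induction on $k$, the current value stays within $2R'\le\gamma R/8$ of $Rh(q)/2$, and step $k$ adds $\theta/M$ if $k\le s(q)$ and nothing otherwise.

The result is $x+\theta s(q)/M+Rh(q)/2$. Since $|x+\theta s(q)/M|\le R$, this is the image of $x+\theta s(q)/M$ under $w$. We finish with $w^{-1}$. $\square$

**Lemma 16** *For every word of $n$ gates with rational coefficients one can construct in polynomial time a pipeline satisfying Theorem 13(a) and (b), and a subset $S'\subseteq S$ obtained by setting certain variables to zero, with the following properties.*

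* *(a) Each $\lambda\in S'$ corresponds to a pair $(x_0,q)$ with $q\in[0,1]$. All pairs $(0,q)$ with $1/4\le q\le3/4$ occur.*
* *(b) Let $x_i$ be the image of $x_0$ under the first $i$ gates, and let $\ell_i$ belong to gate $i$. On $S'$, both $(x_{i-1}-\ell_i(q))_+$ and $(\ell_i(q)-x_{i-1})_+$ are constant multiples of single $\lambda$-variables.*

**Proof.** All pipes carry the same flow $q$. We arrange that

$$p_i=\alpha_ix_i+\beta_i(q),$$

with affine $\beta_i$, starting from $\alpha_0=\eta/8$ and $\beta_0=2$. We maintain

$$0<\alpha_i\le\rho^i\eta/8\le\eta/4,\qquad|\beta_i-2|\le5i\delta\le\eta/4\quad\text{on }[0,1].\tag{6}$$

Consider the next gate $g_\ell^\pm$ and omit the index of $\alpha$ and $\beta$. Put $\Lambda=\alpha\ell+\beta$, $a=\Lambda(0)$ and $b=\Lambda(1)$. Both $a$ and $b$ are within $\eta/2\le1/10$ of 2. Let $u=3$ for the sign $+$ and $u=1$ for the sign $-$.

*The values.* Define rational numbers $w_u,w_b$ by

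$$w_u-w_b=\rho(u-b),\qquad w_u+w_b=(u+b)/\rho.$$

Then

$$\Delta:=b-w_b=\frac\delta2\big(2u+\rho\delta(u-b)\big)\in[\delta/2,4\delta],$$

and $w_u,w_b$ are positive. Multiplying the two defining equations gives

$$c:=b^2-w_b^2=u^2-w_u^2\in(0,17\delta].$$

Thus $W_c(b,1)=w_b$ and $W_c(u,1)=w_u$. Put $v=4-u$ and $u'=v+c/(4v)$. Then $W_c(u',1)=v-c/(4v)$ is rational as well. Finally, $W_c(p,0)=p$.

*The grid.* Take the points $(u,0),(u,1),(u',0),(u',1),(a,0),(b,1)$. The two *inner* triangles are

$$\{(a,0),(b,1),(u',0)\},\qquad\{(a,0),(b,1),(u,1)\},$$

and the two outer triangles are

$$\{(a,0),(u,0),(u,1)\},\qquad\{(u',0),(u',1),(b,1)\}.$$

Moving $(a,0)$ to $(b,0)$ makes the grid rectangular.

The outer triangles have a side parallel to each axis, so they satisfy (R1) and (R2). On the inner triangles the interpolation is, respectively,

$$f=p-\Delta q\qquad\text{and}\qquad f=p-\Delta q+(\rho-1)(p-\Lambda(q)).\tag{7}$$

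These also satisfy (R1) and (R2), since $(\rho-1)|b-a|<\Delta$.

*The simulation.* Define $S'$ by setting the variables of $(u,0)$ and $(u',1)$ to zero in every pipe. This confines each pipe to its inner triangles.

Let $\omega\in\{1,\rho\}$ be the slope of (7) in $p$ below $\Lambda$. The slope above $\Lambda$ is $\omega\rho^{\pm1}$. Hence

$$f(\alpha x+\beta(q),q)=\omega\alpha\,g_\ell^\pm(x,q)+\big[\beta(q)-\Delta q-(\omega-1)\alpha\ell(q)\big].$$

The new $\alpha$ is $\omega\alpha$, and the new $\beta$ is the expression in brackets. This preserves (6). Each $\alpha_i$ is $\alpha_0$ times a power of $\rho$, and the update of $\beta$ is affine in its old coefficients. So all encoding lengths are polynomial.

On $S'$ we have

$$\alpha(x-\ell(q))=p-\Lambda(q)=(u-b)\lambda_{(u,1)}+(u'-a)\lambda_{(u',0)}.$$

The two coefficients have opposite signs, and at most one of the two variables is positive. This proves (b).

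For $1/4\le q\le3/4$ the inner triangles contain all pressures in $[1.9,2.1]$. Every gate satisfies $|x_i|+1\le\rho(|x_{i-1}|+1)$. So $x_0=0$ implies $|x_i|\le1$, and then (6) gives $|p_i-2|\le1/10$. This proves (a). $\square$

**Proof of Theorem 13.**

*1) Digits of the flow.* Put $M=2^d$, $B=2M$ and $\gamma=B^{-d}$, and define

$$A_j=\bigcup_{s=0}^{M-1}\big[sB^{-j},(s+\tfrac12)B^{-j}\big]\quad(1\le j<d),\qquad A_d=\{sB^{-d}:0\le s<M\}.$$

Start with $Q_0=[0,1]$ and $r_0(q)=q-1/4$. Let

$$Q_j=\{q\in Q_{j-1}:r_{j-1}(q)\in A_j\}.$$

On $Q_j$ let $s_j(q)$ be the index of the component of $A_j$ containing $r_{j-1}(q)$, and put $r_j=r_{j-1}-s_jB^{-j}$. Since $\sum_{i>j}(M-1)B^{-i}<B^{-j}/2$, we obtain

$$Q_d=\Big\{\tfrac14+\sum_{j=1}^ds_jB^{-j}:s_j\in\{0,\dots,M-1\}\Big\}\subseteq[\tfrac14,\tfrac34].$$

By Lemma 15 and induction, $s_j/M$ and $r_j$ are $(m_j,R_j)$-computable on $Q_j$, where

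$$m_0=2,\quad m_j=3m_{j-1}+2M,\qquad R_0=\delta/4,\quad R_j=\delta\gamma R_{j-1}/32.$$

Thus $m_d=3^d(M+2)-M\le2\cdot6^d$. Put $R=R_d/2$. For $i<j$ the function

$$h_{ij}=(Ms_i+s_j)/M^2$$

is $(4\cdot6^d,R)$-computable on $Q_d$. Choose words $w_j$ adding $Rr_{j-1}$ on $Q_{j-1}$, and words $w_{ij}$ adding $Rh_{ij}$ on $Q_d$.

*2) The pipeline.* For a word $w$ and a nonempty finite set $T\subseteq[-1,1]$, form the following *block*: first $w$, then the pair $g_t^+,g_t^-$ for each $t\in T$, and finally $w^{-1}$.

A block acts as the identity for all $x$ and $q$. So in a concatenation of blocks each block starts from $x_0$. By Lemma 16(b), the quantities $(w(x_0,q)-t)_+$ and $(t-w(x_0,q))_+$ are linear in $\lambda$ on $S'$. Consequently:

> If $\phi$ is continuous and piecewise linear with breakpoints in $T$, then $\phi(w(x_0,q))$ is an affine function of $\lambda$ on $S'$.

We concatenate the blocks for

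* the empty word, with $T=\{0\}$;
* each $w_j$, with $T$ the set of at most $3M$ breakpoints of $\operatorname{dist}(\cdot,RA_j)$;
* each $w_{ij}$, with $T=\{Rk/M^2:0\le k<M^2\}$.

There are at most $d^2$ blocks, each of length at most $8\cdot6^d+2\cdot4^d\le10\cdot6^d$. Append copies of $g_0^+$ to reach length $n$, and apply Lemma 16. The constructions of Lemma 15 are explicit, and all gate coefficients have polynomial encoding length. This gives (a) and (b).

*3) The face.* The function

$$\Phi=|x_0|+\sum_{j=1}^d\operatorname{dist}(w_j(x_0,q),RA_j)$$

is nonnegative and affine in $\lambda$ on $S'$. Hence the points of $S'$ with $\Phi=0$ span a face $F$ of $\operatorname{conv}S'$, which is itself a face of $P$.

If $x_0=0$ and $q\in Q_{j-1}$, then $w_j(x_0,q)=Rr_{j-1}(q)$. So the $j$th distance vanishes exactly if $q\in Q_j$. By induction, $\Phi=0$ if and only if $x_0=0$ and $q\in Q_d$. All these pairs occur by Lemma 16(a).

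For $q\in Q_d$ let $y\in\{0,1\}^{d^2}$ consist of the binary digits of $s_1,\dots,s_d$. Every such $y$ occurs. Each entry of $yy^T$ is a function of some pair $(s_i,s_j)$ with $i<j$, and therefore a function of $w_{ij}(0,q)\in T$. Interpolating this function linearly on $T$ shows that the entry is affine in $\lambda$. These affine functions map $F$ onto $\mathrm{COR}(d^2)$. $\square$

**Proof of Corollary 14.** Every linear extended formulation of $\mathrm{COR}(k)$ has at least $1.5^k$ inequalities [12]. Taking a face or an affine image requires no additional inequalities. The largest admissible $d$ is $(1-o(1))\log_6n$, so $1.5^{d^2}=n^{\Omega(\log n)}$.

Under the Exponential Time Hypothesis, the stability number of a graph $H$ with $k$ nodes cannot be calculated in time $2^{o(k)}$ [13]. This number equals

$$\max_{y\in\{0,1\}^k}\Big(\sum_ay_a-\sum_{ab\in E(H)}y_ay_b\Big).$$

Take $d=\lceil\sqrt k\rceil$, $n=10d^26^d$ and a fixed $\eta$. The stability number is then the maximum of an explicit affine function over $F$, and the input has length $2^{O(d)}$.

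For rational polytopes whose vertices have polynomial encoding length, separation and linear optimisation reduce to each other in polynomial time [14, Theorem 6.4.9]. Separation over $P$ yields separation over $F$, because the equations of $F$ are known. An algorithm with running time $L^{o(\log L)}$ for either problem over $P$ would therefore calculate the stability number in time $2^{o(d^2)}=2^{o(k)}$. $\square$

**Remark 17** Gusfield's halving argument for parametric shortest paths (see [10]) shows that the exponent $\log n$ has the right order. Lemma 7 and the description of the vertices in the proof of Theorem 4 use only (R1). Let $\chi_r$ be the maximum of $\chi(\sigma,\tau)$ over pipes whose indices differ by at most $r$. Comparing the two trajectories at the middle node gives $\chi_r\le1+2(N+3N\chi_{\lfloor r/2\rfloor})$, with $\chi_0=0$. So a pipeline of $n\ge2$ pipes satisfying (R1) has $N^{O(\log n)}$ vertices.

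## 5 Conclusions

On rectangular grids the vertex-based separation of [1] extends from a single node to networks with arbitrarily many pipes. It is polynomial as long as the numbers of independent cycles, active segments and free nodes are fixed. The reason is the sign of the mixed derivative of the pressure law. Every rectangular grid preserves this sign, whereas a slightly distorted grid need not. Condition (R3) can be checked edge by edge, and it is worth preserving when a triangulation is refined.

The results concern exact descriptions of the stationary interpolated model, and the lower bound does not exclude small approximate formulations. We have not optimised the constant in the exponent $O(\kappa)$ and have made no computational tests. An explicit description of the facets remains open.
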